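# DISTINCT SOLUTION VALUES OF MULTITERMINAL CUT PROBLEMS IN GENERIC NETWORKS

Claude

*Autonomous unpublished manuscript*

Hassin proved that the 2-commodity maxflow problems in an undirected network with $n$ nodes have at most $\binom n2$ distinct values. He conjectured that equality holds whenever the network is *generic*, that is, distinct cuts have distinct values. We disprove the conjecture by planar examples with $\frac38n^2+O(n)$ values, and prove that every generic network has at least $n^2/4$ values. We then show that the conjectured equality holds for all generic capacities on a connected graph if and only if the graph has no minor isomorphic to the wheel with four spokes. For cuts separating a fixed number $k$ of terminals, Hassin's bound is $\binom{n-1}{k-1}$. We show that the least number of values, over networks whose partitions into $k$ parts have distinct values, is $\Theta(n^{\lfloor k/2\rfloor})$.

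**1. Introduction.** The minimum cut problems defined by the pairs of nodes of an undirected network have at most $n-1$ distinct values (Gomory and Hu 1961). Hassin (1988) extended this theorem by bounding the number of values in a family of problems by the rank of a binary matrix. The rank is $\binom{n-1}{k-1}$ for the $k$-cut problems, in which $k$ terminals must be placed in different parts. It is $\binom n2$ for the 2-pair problems, in which one cut must separate two given pairs. By the theorem of Hu (1963), the values of the latter problems are the 2-commodity maxflow values.

Both bounds are attained in the worst case. Ties can of course produce fewer values: a complete graph with unit capacities has at most two 2-pair values. Hassin observed that in the Gomory–Hu theorem ties are the only possible cause, since a generic network has exactly $n-1$ values. He ended his paper by asking when the absence of ties forces the rank bound to be attained, and conjectured that it does so for 2-commodity flows.

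Later work has dealt with computing and representing the solutions (Hassin 1990, Cheng and Hu 1991, Hartvigsen 2001), and with bounds for other families (Einstein and Hassin 2005, Chitnis, Kamma and Krauthgamer 2016). Tightness in this literature means that *some* instance has many values. Hassin's question concerns *every* generic instance. We know of no earlier resolution of the conjecture, and of no superlinear lower bound of this kind for either family.

In §3 we show that the conjecture fails for every $n\ge5$. Generic planar networks can fall short of the bound by asymptotically one quarter. On the other hand, every generic network has at least $n^2/4$ values. Thus the bound cannot be improved by a factor of two on any generic network, and a solution basis is always within a factor of two of the shortest list of cuts that solves all the problems. In §4 we determine the connected graphs on which the conjecture holds for all generic capacities. They are the graphs with no $W_4$ minor, where $W_4$ is a cycle of length four together with a hub adjacent to its four nodes.

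In §5 we turn to $k$-cuts, where the gap is much larger. We construct a network without ties that has $O(n^{\lfloor k/2\rfloor})$ values for every fixed $k$, and at most $n-2$ values for $k=3$. We prove that this order of magnitude is the least possible.

**2. Generic networks.** A *network* is a connected simple graph $G=(N,E)$, with $n=|N|\ge2$ and positive capacities $w_e$, $e\in E$. Every node may serve as a terminal. A *cut* is an unordered partition of $N$ into two nonempty sets, and we denote it by either of its sides $S$. Its value $c(S)$ is the total capacity of the edges between the sides. We write $d(v)=c(\{v\})$. A cut *splits* a set of nodes if both sides meet the set. A *pair* is a set of two distinct nodes, and a cut that splits a pair is said to *separate* it. We use the submodular inequality

$$c(S\cap S')+c(S\cup S')\le c(S)+c(S'). \tag{1}$$

The network is *generic* if distinct cuts have distinct values. This is Assumption 4.3 of Hassin (1988). Distinct cuts of a connected graph have distinct edge sets, so the nongeneric capacity vectors lie in finitely many hyperplanes. Any network can therefore be made generic by a change of capacities small enough to preserve all strict inequalities between cut values. We call such a change a *perturbation*.

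For pairs $e$ and $f$, the *2-pair problem* $(e,f)$ asks for a cut of least value separating both. As in Hassin's paper, the pairs may intersect or coincide. The problem is always feasible, because a graph with at most two edges is bipartite. In a generic network its optimal solution is unique. We call a cut *optimal* if it is the optimal solution of some 2-pair problem, and let $M$ be the number of optimal cuts. This is also the number of distinct solution values. Corollary 3.5 of Hassin (1988) gives

$$M\le\binom n2. \tag{2}$$

For a pair $e$ and a nonempty set $R\subseteq N$, let $F(e,R)$ be the set of optimal solutions of the problems $(e,f)$ with $f\subseteq R$. Our first lemma shows that the equality in the generic Gomory–Hu theorem survives when one pair is held fixed. It is proved by the usual uncrossing argument.

LEMMA 2.1. *In a generic network, fix a pair $e$, a nonempty set $R\subseteq N$, and a number $\theta$. Call two nodes of $R$ equivalent if they lie on the same side of every cut of value at most $\theta$ that separates $e$. If there are $\ell$ equivalence classes, then $F(e,R)$ has exactly $\ell-1$ members of value at most $\theta$. In particular, $|F(e,R)|=|R|-1$.*

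PROOF. Let $e=\{s,t\}$. List the sets containing $s$ but not $t$ as $S_1,S_2,\ldots$, in increasing order of value. Let $P_i$ be the partition of $R$ generated by $S_1,\ldots,S_i$, with $P_0=\{R\}$. Then $S_i\in F(e,R)$ if and only if $S_i$ splits a class of $P_{i-1}$. It suffices to show that $S_i$ cannot split two classes.

Suppose that it splits distinct classes $Y$ and $Z$. After exchanging their names if necessary, there is $j<i$ with $Y\subseteq S_j$ and $Z\cap S_j=\emptyset$. Then $S_i\cap S_j$ splits $Y$, and $S_i\cup S_j$ splits $Z$. Both sets are in the list, and neither precedes $S_i$, since each splits a class of $P_{i-1}$. Their values therefore sum to at least $2c(S_i)>c(S_i)+c(S_j)$, contradicting (1).

For large $\theta$ all classes are singletons, which gives the last assertion. ∎

A *pattern* on a set of four nodes is one of its seven partitions into two nonempty sets.

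LEMMA 2.2. *Let $R$ be a set of four nodes in a generic network. For at least six of the patterns on $R$, the cheapest cut inducing the pattern is optimal.*

PROOF. Let $e\subseteq R$ be a pair. Feasibility for a problem with terminals in $R$ depends only on the pattern. Hence each of the three members of $F(e,R)$ is the cheapest cut inducing its pattern. Four patterns separate $e$, so at most one of them fails to have the stated property.

It remains to note that any two patterns separate a common pair. Let the first separate $\{a,b\}$. If the second does not, choose a node $z$ that the second separates from both $a$ and $b$. Then one of $\{a,z\}$ and $\{b,z\}$ is separated by both patterns. ∎

**3. The multiterminal 2-pair problem.** We begin with the example. For $m\ge3$, take two cycles

$$0,1,\ldots,m-1,0\qquad\text{and}\qquad 0,1',\ldots,(m-1)',0$$

that share only the node $0$, and give their edges capacity 1. Add the *rungs* $\{i,i'\}$, $1\le i\le m-1$, with capacity $1/m$. Call this network $L_m$. It has $n=2m-1$ nodes. It is planar, being a ladder with one further node joined to its four corners.

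THEOREM 3.1. *After perturbation, $L_m$ has $M=3\binom m2=\frac38(n^2-1)$.*

PROOF. There are $\binom m2$ nonempty intervals $I\subseteq\{1,\ldots,m-1\}$. Write $I'=\{i'\mid i\in I\}$, and call the $3\binom m2$ cuts $I$, $I'$, $I\cup I'$ *standard*.

1. *Standard cuts are cheaper than all other cuts.* Before perturbation, $c(I)=c(I')<3$ and $c(I\cup I')=4$. Every cut contains an even number of edges of each cycle, and at least two cycle edges in all. If it contains exactly two, it has the form $I$ or $I'$. If it contains exactly four and no rung, it has the form $I\cup I'$. Every other cut has value greater than 4.

2. *Every problem has a feasible standard cut.* Define three maps from $N$ to the cycle on $\{0,\ldots,m-1\}$. Each fixes $0$, and

$$\pi_1(i)=i,\quad \pi_1(i')=0;\qquad \pi_2(i)=0,\quad \pi_2(i')=i;\qquad \pi_3(i)=\pi_3(i')=i.$$

The standard cuts are the inverse images of the intervals under these maps. The map $\pi_1$ identifies the nodes of a pair only if the pair lies in the second cycle. For $\pi_2$ the pair must lie in the first cycle, and for $\pi_3$ it must be a rung. These possibilities exclude one another. Given two pairs, we can therefore choose a map under which both images are pairs.

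Any two pairs on a cycle are separated by some partition of the cycle into two arcs. If they involve at most three nodes, every division of those nodes into two nonempty sets extends to such a partition. If they involve four nodes $y_1,y_2,y_3,y_4$, in cyclic order, then one of the divisions $y_1y_2\mid y_3y_4$ and $y_2y_3\mid y_4y_1$ separates both pairs, and it extends in the same way. The arc avoiding $0$ is an interval, and its inverse image is the required cut.

3. By steps 1 and 2, every optimal cut is standard. Conversely, an edge $e$ of either cycle is separated by exactly $2(m-1)=n-1$ standard cuts. By Lemma 2.1 they all belong to $F(e,N)$. Each standard cut separates such an edge, so each is optimal. ∎

The graph of $L_3$ is $W_4$, and here $M=9<\binom52$. For a numerical instance, assign the capacities $256+2^i$, $i=0,\ldots,7$, to the eight edges in any order. All fifteen cuts have distinct values. The nine standard cuts have at most four edges and the other six have at least five, so the standard cuts are the cheapest. Steps 2 and 3 then apply unchanged.

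Call $\binom n2-M$ the *deficiency* of a generic network. The deficiency in Theorem 3.1 is $\binom{m-1}2$.

LEMMA 3.2. *Let $H$ be the graph of a generic network, and let $G$ be a connected graph having $H$ as a minor. Then some generic network on $G$ has the same deficiency.*

PROOF. Since $G$ is connected, $H$ can be obtained from it by contracting and deleting edges, with all intermediate graphs connected. Parallel edges are merged. It suffices to reverse one operation.

(i) If $H$ is obtained by deleting an edge $g$, give $g$ a capacity so small that the order of the cuts is unchanged.

(ii) Suppose that $H$ is obtained by contracting $g$. Divide the capacity of each edge of $H$ equally among the edges of $G$ that it represents. Give $g$ a capacity exceeding the sum of all the others, and perturb. The cuts not separating $g$ are ordered as the corresponding cuts of $H$, and they precede all other cuts.

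A problem in which neither pair is $g$ becomes a 2-pair problem of $H$ under contraction, and every problem of $H$ arises in this way. The solutions of these problems thus correspond exactly to the optimal cuts of $H$. The other problems contribute the $n-1$ members of $F(g,N)$, all of which separate $g$. Since $\binom n2-\binom{n-1}2=n-1$, the deficiency is unchanged. ∎

Attaching a pendant node to $L_m$ when $n$ is even, we obtain:

COROLLARY 3.3. *For every $n\ge5$ there is a generic planar network with*

$$M=\binom n2-\binom{\lfloor (n-1)/2\rfloor}{2}=\frac38n^2+O(n).$$

We now bound $M$ from below. Genericity alone is not enough for this purpose. A uniformly random bipartition is feasible for a given problem with probability at least $1/4$, so some $O(\log n)$ cuts include a feasible solution to every problem. If costs could be assigned to cuts arbitrarily, these cuts could be made the cheapest.

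In a network, Lemma 2.1 supplies $n-1$ optimal cuts for each edge, but one cut may serve many edges. We control this repetition by dividing each cut among its edges in proportion to their capacities.

THEOREM 3.4. *Every generic network has $M\ge n^2/4$.*

PROOF. For $x>0$ define the decreasing function

$$\varphi(x)=\sum_{v\in N}\frac1{x+d(v)}.$$

Fix an edge $e=\{s,t\}$. Let $S_0$ be the cheapest cut separating it, and put $\lambda=c(S_0)$. Then $\lambda\le d(s)$ and $\lambda\le d(t)$. By Lemma 2.1, the members of $F(e,N)$ have values

$$\lambda=c_0<c_1<\cdots<c_{n-2}.$$

Order the nodes outside $e$ so that $d(v_1)\le\cdots\le d(v_{n-2})$. We claim that

$$c_j\le\lambda+d(v_j),\qquad j=1,\ldots,n-2. \tag{3}$$

Let $S_i$ be obtained from $S_0$ by moving $v_i$ to the other side. It separates $e$, and $c(S_i)\le\lambda+d(v_i)$. Every node other than $v_i$ is separated from $v_i$ by one of $S_0$ and $S_i$. Hence, for $\theta=\lambda+d(v_j)$, the $j+2$ nodes $s,t,v_1,\ldots,v_j$ are pairwise inequivalent in the sense of Lemma 2.1. At least $j+1$ members of $F(e,N)$ therefore have value at most $\theta$, which proves (3).

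Since $1/\lambda\ge1/(\lambda+d(s))+1/(\lambda+d(t))$, it follows that

$$\sum_{S\in F(e,N)}\frac1{c(S)}\ \ge\ \varphi(\lambda)\ \ge\ \frac{\varphi(d(s))+\varphi(d(t))}2. \tag{4}$$

For each optimal cut $S$, the numbers $w_e/c(S)$ sum to 1 over the edges that it separates. Every member of $F(e,N)$ is optimal and separates $e$. Thus, by (4),

$$M\ \ge\ \sum_{e\in E}w_e\sum_{S\in F(e,N)}\frac1{c(S)}\ \ge\ \frac12\sum_{u\in N}d(u)\varphi(d(u))\ =\ \frac12\sum_{u\in N}\sum_{v\in N}\frac{d(u)}{d(u)+d(v)}.$$

Interchanging $u$ and $v$ and adding shows that the double sum equals $n^2/2$. ∎

**4. Graphs on which the bound is always attained.** We next show that $W_4$ is the only minor-minimal counterexample. We use the following well-known consequence of the wheel theorem of Tutte (1961): every simple 3-connected graph with at least five nodes has a $W_4$ minor. The next lemma is a routine deduction from it.

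LEMMA 4.1. *Let $G$ be a connected simple graph with no $W_4$ minor, in which every node has at least three neighbors. Then there are distinct nodes $u,v,p,q$ such that the neighbors of $u$ are exactly $v,p,q$, and the neighbors of $v$ are exactly $u,p,q$.*

PROOF. Choose an end block $B$ of $G$, taking $B=G$ if $G$ is 2-connected. Choose a node $z$ of $B$ such that all other nodes of $B$ have all their neighbors in $B$. Then $B$ has at least four nodes and is 2-connected. Let $y$ be a neighbor of $z$ in $B$.

Write $\Gamma(X)$ for the set of nodes outside $X$ that have a neighbor in $X$. Let $X$ be inclusion-minimal among the nonempty subsets of $V(B)\setminus\{y,z\}$ with $|\Gamma(X)|\le2$. Such sets exist, since $V(B)\setminus\{y,z\}$ is one. The degree assumption gives $|X|\ge2$. By 2-connectivity, $\Gamma(X)$ consists of two nodes $p,q$.

By Menger's theorem, $B$ contains two disjoint, possibly trivial, paths from $\{p,q\}$ to $\{y,z\}$. Neither meets $X$, since it could leave $X$ only through the initial node of the other. With the edge $\{y,z\}$ they form a $p$–$q$ path avoiding $X$. Let $H$ be the subgraph induced by $X\cup\{p,q\}$, with the edge $\{p,q\}$ added if it is absent. Then $H$ is a minor of $G$.

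Suppose that deleting a set $Z$ of at most two nodes disconnects $H$. Since $p$ and $q$ are adjacent in $H$, some component $X'$ of $H-Z$ lies in $X$. It satisfies $\Gamma(X')\subseteq Z$. By minimality $X'=X$. But then $Z=\{p,q\}$ and $X'$ is the only component, a contradiction. Hence $H$ is 3-connected. It has no $W_4$ minor, so it is $K_4$, and the two nodes of $X$ are the required $u$ and $v$. ∎

THEOREM 4.2. *Let $G$ be a connected simple graph with $n\ge2$ nodes. Every generic network on $G$ has $M=\binom n2$ if and only if $G$ has no $W_4$ minor.*

PROOF. If $G$ has a $W_4$ minor, then Theorem 3.1 and Lemma 3.2 give generic capacities with deficiency 1.

For the converse we use induction on $n$, the case $n=2$ being immediate. By (2), it suffices to find $\binom n2$ optimal cuts. Note that contracting a connected set of nodes, and adding the capacities of parallel edges, preserves both genericity and the absence of a $W_4$ minor.

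(i) Suppose that some edge $\{v,q\}$ has capacity at least $d(v)/2$. The solution of a problem with terminals in $N\setminus\{v\}$ does not separate $v$ from $q$. Otherwise, moving $v$ would give another feasible cut of no greater value. These solutions are therefore exactly the optimal cuts of the network obtained by contracting $\{v,q\}$. By induction there are $\binom{n-1}2$ of them. The set $F(\{v,q\},N)$ supplies $n-1$ more.

(ii) Suppose that there is no such edge. Then every node has at least three neighbors. Take $u,v,p,q$ from Lemma 4.1, naming $p$ and $q$ so that

$$w_{up}+w_{vp}\le w_{uq}+w_{vq}.$$

Put $R=N\setminus\{u,v\}$ and $K=\{u,v,q\}$.

We claim that the solution of a problem with terminals in $R$ does not split $K$. If $p$ and $q$ are on the same side, it is cheapest to place $u$ and $v$ there too. If $p$ and $q$ are separated, then $u$ and $v$ are on the same side. Otherwise only one edge at $u$ would be uncut, its capacity would be less than $d(u)/2$, and moving $u$ would reduce the value. Placing $u$ and $v$ with $q$ costs no more than placing them with $p$, so the claim follows from uniqueness of the solution.

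By induction, applied to the network with $K$ contracted, these problems give $\binom{n-2}2$ optimal cuts that do not split $K$. It remains to find

$$\binom n2-\binom{n-2}2=2n-3$$

optimal cuts that split $K$.

For a cut splitting $K$, define its *type* to be the node of $K$ that is separated from the other two. Define its *state* to be 1 if it separates $p$ from $q$, and 0 otherwise. The cut is determined by its type and by the set of nodes of $R$ on the side of $q$, and these can be chosen independently. A cut of state $\sigma$ and type $x$ has value

$$g_\sigma(x)+(\text{the capacity of the cut edges with both ends in }R),$$

where $g_\sigma(x)$ is the contribution of the five edges meeting $\{u,v\}$. By genericity, the three numbers $g_\sigma(x)$, $x\in K$, are distinct for each $\sigma$. Let $x_\sigma$ be the cheapest type in state $\sigma$.

For $x\in K$ put $F_x=F(K\setminus\{x\},R)$. By Lemma 2.1, $|F_x|=n-3$. A cut separates the pair $K\setminus\{x\}$ exactly when it splits $K$ with a type other than $x$. Changing the type does not affect any pair in $R$. Consequently:

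$(*)$ *Every member of $F_x$ splits $R$, and its type is the cheaper, in its state, of the two types other than $x$.*

Choose distinct $x,y\in K$ with $\{x_0,x_1\}\subseteq\{x,y\}$. Consider either state $\sigma$, and suppose by symmetry that $x_\sigma=x$. By $(*)$, the members of $F_y$ in this state have type $x$, whereas no member of $F_x$ has type $x$. Thus $F_x$ and $F_y$ are disjoint, and they supply $2n-6$ cuts.

Finally, each combination of state and type is a pattern on $\{p,q,u,v\}$. Consider four of these patterns: the three of state 0, and the one of state 1 with the most expensive type. By Lemma 2.2, for at least three of them the cheapest cut inducing the pattern is optimal. For a pattern of state 0, this cut has all of $R$ on one side. For the fourth pattern, it has the most expensive type of its state. By $(*)$, none of these cuts belongs to $F_x\cup F_y$. They supply the remaining three cuts. ∎

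In particular, Hassin's conjecture is true for $n\le4$ and for all series-parallel networks. It is false, for suitable capacities, on every 3-connected graph other than $K_4$.

**5. The multiterminal $k$-cut problem.** Let $2\le k\le n$. A *$k$-cut* is an unordered partition of $N$ into $k$ nonempty parts. Its value is the total capacity of the edges joining different parts. For $T\subseteq N$ with $|T|=k$, problem $Q_T$ asks for a $k$-cut of least value with one node of $T$ in each part. Let $M_k$ be the number of distinct solution values of these problems. Corollary 3.3 of Hassin (1988) states that $M_k\le\binom{n-1}{k-1}$. Call a network *$k$-generic* if distinct $k$-cuts have distinct values.

The next example favors partitions in which every second terminal is alone in its part. The idea of fixing alternate elements of an ordered set is familiar from decompositions of complete hypergraphs into complete multipartite hypergraphs (see Alon 1986).

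THEOREM 5.1. *For every $n\ge3$ there is a network on $n$ nodes which, for all $2\le k\le n$, is $k$-generic and satisfies*

$$M_k\le\sum_{r=1}^{\lfloor k/2\rfloor}\binom{k-2}{r-1}\binom{n-k+1}{r}.$$

*In particular, it has $M_3\le n-2$.*

PROOF. Let $N=\{1,\ldots,n\}$ and $L=2n$. Give the *path edges* $\{i,i+1\}$ capacity $L$, except that the first and the last have capacity $L+1$. Add the *chords* $\{i,i+2\}$ with capacity 1.

A partition into $k$ intervals is described by the set $D\subseteq\{1,\ldots,n-1\}$ of the $k-1$ indices $i$ for which $\{i,i+1\}$ is cut. Let $r$ be the number of *runs* of $D$, that is, maximal blocks of consecutive indices. Each cut path edge, together with the chords passing over it, has capacity $L+2$. Summing these contributions counts the chord $\{i,i+2\}$ twice exactly when $i,i+1\in D$, and there are $k-1-r$ such indices. The value of the partition is therefore

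$$(k-1)(L+2)-(k-1-r)=(k-1)(L+1)+r<kL.$$

Every other $k$-cut contains at least $k$ path edges, and so has value at least $kL$.

Let $T=\{t_1<\cdots<t_k\}$. Put $t_j-1$ and $t_j$ in $D$ for each even $j<k$. If $k$ is even, also put $t_k-1$ in $D$. This cuts exactly one path edge between each two consecutive terminals, so the partition is feasible for $Q_T$. It has at most $\lfloor k/2\rfloor$ runs. Hence every optimal solution of $Q_T$ is a partition into intervals with at most $\lfloor k/2\rfloor$ runs.

There are $\binom{k-2}{r-1}\binom{n-k+1}r$ sets $D$ with $r$ runs. The first factor chooses the lengths of the runs. The second places them in distinct gaps before, between, or after the $n-k$ unused indices.

Now add a small positive amount to the capacity of every pair of nodes, creating the missing edges. Distinct partitions of a complete graph cut distinct edge sets. The amounts can therefore be chosen so that all partitions have distinct values and all previous strict inequalities are preserved. Every optimal solution in the new network was optimal in the old one, and the bound follows. ∎

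The lower bound does not need genericity if it is stated in terms of solutions.

THEOREM 5.2. *In any network, let $\mathcal P$ be a set of $k$-cuts containing an optimal solution of $Q_T$ for every $T$. Then*

$$|\mathcal P|\ge\left(\frac n{k(k-1)}\right)^{\lfloor k/2\rfloor}.$$

*In a $k$-generic network the same bound holds for $M_k$.*

PROOF. Give each edge $e=\{s,t\}$ the weight

$$\mu_e=\frac{w_e}2\left(\frac1{d(s)}+\frac1{d(t)}\right),$$

so that $\sum_{e\in E}\mu_e=n/2$. (Related normalizations are used in cut sparsification; see Fung and Harvey 2010.) Say that $e$ is *marked* for $P\in\mathcal P$ if $P$ is optimal for some $Q_T$ with $e\subseteq T$.

Let $e=\{s,t\}$ be marked for $P$, with terminal set $T$. Its ends lie in different parts, say $s\in I$ and $t\in J$. Let $w(I,J)$ be the total capacity between these parts. Replacing $I$ and $J$ by $\{s\}$ and $(I\cup J)\setminus\{s\}$ gives a feasible solution of $Q_T$. In that solution the cut edges inside $I\cup J$ have capacity at most $d(s)$, and no other edge changes its status. By optimality, $w(I,J)\le d(s)$. Similarly $w(I,J)\le d(t)$, and hence

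$$\mu_e\le\frac{w_e}{w(I,J)}.$$

The marked edges between any two parts thus have total weight at most 1. So the edges marked for $P$ have total weight at most $\binom k2$.

Put $h=\lfloor k/2\rfloor$. A sequence of $h$ edges, with repetitions allowed, has at most $k$ ends. These lie in some terminal set $T$, so all the edges of the sequence are marked for a common member of $\mathcal P$. Summing $\mu_{e_1}\cdots\mu_{e_h}$ over all sequences gives

$$\left(\frac n2\right)^h\le|\mathcal P|\binom k2^h.$$

This is the stated bound. In a $k$-generic network, take $\mathcal P$ to be the set of all optimal solutions, which has $M_k$ members. ∎

COROLLARY 5.3. *For fixed $k\ge2$, the minimum of $M_k$ over the $k$-generic networks with $n$ nodes is $\Theta(n^{\lfloor k/2\rfloor})$.*

**6. Concluding remarks.** The 2-pair and 3-cut problems have almost the same rank, $\binom n2$ and $\binom{n-1}2$, but they behave very differently in networks without ties. The first always has more than half as many values as its rank. The second may have only linearly many.

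We have not determined the best constants. For 2-pair cuts the least generic value of $M$ lies between $n^2/4$ and $\frac38n^2+O(n)$. For 3-cuts the least value of $M_3$ lies between $n/6$ and $n-2$.

Alon (1986) proved that the least number of complete $k$-partite hypergraphs partitioning the complete $k$-uniform hypergraph is $\Theta(n^{\lfloor k/2\rfloor})$, and is exactly $n-2$ for $k=3$. His lower bound does not apply here directly, because the terminal sets for which a $k$-cut is optimal need not form a complete $k$-partite hypergraph. For example, take a triangle $a,b,z$ with capacities 9, and pendant edges $\{a,a'\}$ and $\{b,b'\}$ with capacities 10. The partition $\{a,a'\},\{b,b'\},\{z\}$ is optimal for $\{a',b,z\}$ and for $\{a,b',z\}$, but not for $\{a',b',z\}$. We do not know whether every 3-generic network nevertheless has $M_3\ge n-2$.

We also leave open whether every generic network has $\Omega(n^k)$ distinct values of the problems that separate $k$ pairs, for fixed $k\ge3$. The proof of Lemma 2.1 does not extend directly, since the sets separating two prescribed pairs are not closed under union and intersection, even when the side of one terminal is fixed.
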